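\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Alg}{\mathfrak{A}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\SReg}{\overline{\mathrm{Reg}}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\one}{\mathbf{1}}

\title{Tight Regret for Batched Bandits with Crowd Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In batched bandits with crowd externalities, each pull yields a reward and a random number of subjects for the next batch, whose size is capped at $N$. Laroche et al.\ (2021) give a regret bound that grows as the square root of the number of pulls, relative to a policy planned on the expected dynamics. We determine the regret relative to the exact optimal policy. On non-degenerate instances with $K$ arms, $T\geq\log_2(KN)$ batches and an initial crowd of order at least $K\ln(KT)$, the minimax regret is $\Theta(N\ln K+\sqrt T)$. For aperiodic growths, averaging over a small common shift of the rewards lowers it to $\Theta(N\ln K+\sqrt N\ln T)$. One algorithm attains both rates without knowing the horizon. Relative to the earlier benchmark, its regret is $\cO(N\ln K)$, and it decreases linearly in $T$ in the case where the earlier bound has its square-root term. We also show that an initial crowd of order $K\ln T$ is necessary.
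\end{abstract}

\section{Introduction}
This paper studies the model of \citet{Laroche2021}, a variant of batched bandits \citep{Perchet2016,Gao2019} in which the arms pulled in one batch determine the size of the next, called the \emph{crowd}. The following example shows the difficulty that we address.

\begin{example}[A service at capacity]
A service can host $N$ users a day. One offer is profitable but loses users, and another is costly but recruits them. Once the service is full, the operator mixes the two. Tomorrow's demand fluctuates by about $\sqrt N$. A shortfall leaves places empty, while an excess means that the operator paid for users who are turned away.
\end{example}

\citet{Laroche2021} replace the dynamics by their expectation and solve the resulting deterministic problem. We call its solution the \emph{fluid policy}. Their Theorem~2 bounds the normalized loss of this policy by $\cO(\sqrt{\ln x/x}+\epsilon)$, at crowd $x$ and with parameter error $\epsilon$. Their Theorem~3 bounds the additional regret of a UCB algorithm with immediate feedback by $\cO(K\ln n+\sqrt{n\ln n})$ after $n$ pulls. Over $T$ full batches, $n=NT$. The square-root term appears when two arms must be mixed, as in the example.

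We improve the learning bound and replace the fluid benchmark by the optimal policy. We work under the following conditions, which are made precise in Definition~\ref{def:class} and Theorem~\ref{th:learn}.

\begin{assumption}[Setting]
(i) Rewards and growths are bounded. (ii) The instance is separated from ties by a fixed margin. (iii) The initial crowd is of order at least $K\ln(KT)$.
\end{assumption}

The constants of \citet{Laroche2021} also depend on bounds and gaps. They do not state condition (iii), but we show that batched learning needs such a condition, even against their benchmark. Our constants do not depend on $N$, $K$ or $T$. The independence from $N$ matters: if every arm can have zero growth, the crowd dies within $e^{\cO(N)}$ batches in expectation, so for fixed $N$ every algorithm has bounded regret.

Logarithmic regret is known for non-degenerate bandits with knapsacks \citep{Flajolet2015,Li2021}, including the case of replenishable resources \citep{Kumar2022}. From that literature we borrow the decomposition of rewards by dual prices. There, the stock has no ceiling and does not determine the number of pulls, and the benchmark is a linear program. Here the ceiling makes every policy lose order $\sqrt N$ per batch against the linear program when two arms are mixed, so we must analyze the stochastic optimum itself. Near the ceiling, the problem resembles a newsvendor problem \citep{Arrow1951} with random yield \citep{Yano1995}. Near ties between order quantities are known to govern the regret of discrete newsvendors \citep{Besbes2013,Katehakis2015}. \citet{Yan2024} use Gaussian corrections to fluid policies in finite-horizon restless bandits with known parameters. \citet{Riou2022} study the cost of ruin while learning, and \citet{Shah2018} study externalities on the types of arriving subjects. Averaging over a perturbation of the instance follows \citet{Spielman2004}. We know of no earlier improvement of the bounds of \citet{Laroche2021}.

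Our contributions are organized as follows. Section~\ref{sec:problem} rewrites the problem as an exact cost minimization. Section~\ref{sec:analysis} locates the optimal allocation to within a bounded number of pulls and bounds the effect of model errors (Theorem~\ref{th:plan}). This gives the analysis of a safety distance from the capacity that \citet{Laroche2021} left open. Section~\ref{sec:bandit} contains the main result, an algorithm with regret $\cO(N\ln K+\sqrt T)$ and smoothed regret $\cO(N\ln K+\sqrt N\ln T)$ against the optimal policy (Theorem~\ref{th:learn}). Section~\ref{sec:lower} gives matching lower bounds (Theorem~\ref{th:lower}), and Section~\ref{sec:conclusion} concludes. Proofs not given in the main text are in the appendix.

\section{Problem formalization}
\label{sec:problem}
\subsection{Problem statement}
An instance $\nu$ has $K\geq2$ arms. A pull returns a reward in $[-B,B]$ and a growth in $\{0,\dots,B\}$, independently of other pulls. Arm $k$ has mean reward $r_k$ and growth law $p_k$, with mean $g_k$ and variance $\sigma_k^2$. We write $g_\top=\max_k g_k$.

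The crowd starts at $X_0=x_0\in\{1,\dots,N\}$. In batch $t\geq0$, a policy uses the outcomes of the earlier batches to choose an allocation $n_t\in\mathbb N^K$ with $|n_t|=\sum_k n_{t,k}=X_t$. It then observes all rewards and growths of the batch. If $Y_t$ is the total growth, then $X_{t+1}=Y_t\wedge N$.

Let $V_T^\pi$ be the expected reward of $\pi$ in batches $0,\dots,T-1$. Let $V_T^*$ be its maximum over all policies that know $\nu$ and $T$. The discounted infinite-horizon values are written $V_\gamma^\pi$ and $V_\gamma^*$.

The fluid problem at full crowd is the linear program
\begin{equation}
\max\{a\cdot r:\ a\text{ is a distribution over arms},\ a\cdot g\geq1\}.
\label{eq:lp}
\end{equation}
We keep the cases of \citet{Laroche2021} and give each a margin. Fix an integer $B\geq2$ and $\delta\in(0,1/5]$.

\begin{definition}[Non-degenerate instances]
\label{def:class}
The class $\cP$ contains the instances that, after relabelling the arms, fall in one of the following cases.
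\begin{description}
\item[Case (a-b).] $\min_k g_k\leq1-\delta$, and some $\lambda\in[0,1/\delta]$ satisfies $r_k+\lambda(g_k-1)\leq-\delta$ for all $k$.
\item[Case (c1).] $g_2\geq1+\delta$, $r_2\geq\delta$, and $r_k\leq r_2-\delta$ for $k\neq2$. We set $\rho=r_2$ and $\lambda=0$.
\item[Case (c2).] $g_1\leq1-\delta$, $g_2\geq1+\delta$ and $\sigma_1^2+\sigma_2^2\geq\delta$. The line $r=\rho-\lambda(g-1)$ through arms 1 and 2 has $\rho,\lambda\geq\delta$, and $r_k\leq\rho-\lambda(g_k-1)-\delta$ for $k>2$.
\end{description}
In Cases (c1) and (c2), together called Case (c), each $g_k$ must also equal $g_\top$ or be at most $g_\top-\delta$. The aperiodic subclass $\cP^\circ$ further requires, in Case (c2), that $\min\{p_k(i),p_k(i+1)\}\geq\delta$ for some $i$ and some $k\in\{1,2\}$.
\end{definition}

By duality for \eqref{eq:lp}, Lebesgue-almost every instance with $\min_k g_k<1$ is in $\cP^\circ$ for some $\delta$. Let $\nu^b$ be the instance obtained by adding $b$ to every reward.

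\begin{problem}
Find an algorithm $\Alg$ that does not know $\nu$ and minimizes the regret and the smoothed regret,
\[
\Reg_T(\Alg,\nu)=V_T^*-V_T^{\Alg},
\qquad
\SReg_T(\Alg,\nu)=\frac1\delta\int_{-\delta/2}^{\delta/2}\Reg_T(\Alg,\nu^b)\,db.
\]
\end{problem}

Notation: the positive constants $c,C,C_0,C_1,a_0,\epsilon_0,N_0$, and those in $\cO(\cdot)$, depend only on $B$ and $\delta$. The values of $c$ and $C$ may change between occurrences. We assume $N\geq N_0$ throughout and write $h=N^{-1/2}$. The variable $\xi$ is standard normal, with distribution function $\Phi$ and density $\varphi$. The span of a function is $\spn(u)=\max u-\min u$.

\subsection{Model of the environment as a cost MDP}
Consider Case (c), and let $Y_n$ denote the total growth under an allocation $n$.

\begin{definition}[Cost MDP]
Let $\Delta_k=\rho-\lambda(g_k-1)-r_k\geq0$ and $\ell(y)=\rho(N-y)^++\lambda(y-N)^+$. The costs of an allocation and of a policy are
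\[
q(n)=\Delta\cdot n+\E\ell(Y_n),\qquad S_T^\pi=\E\sum_{t<T}q(n_t).
\]
\end{definition}

We have $0\leq q\leq CN$. The expected reward of batch $t$ is $\E[(\rho+\lambda)X_t-\lambda Y_t-\Delta\cdot n_t]$. Since $(\rho+\lambda)(y\wedge N)-\lambda y=\rho N-\ell(y)$, summation gives
\begin{equation}
V_T^\pi=\rho NT-S_T^\pi+(\rho+\lambda)(x_0-\E X_T).
\label{eq:identity}
\end{equation}
So differences of value and differences of cost agree up to sign and an error $\cO(N)$.

An integer $L$ is \emph{admissible} if $N-L\geq cN$ and $g_2L-N\geq cN$, for the constant $c$ given by Lemma~\ref{lem:ident}. We fix such an $L$ and study the crowds in $W=\{L,\dots,N\}$.

\begin{definition}[Window MDP]
Extend any $u:W\to\mathbb R$ by $u(y)=u(L)$ for $y<L$ and $u(y)=u(N)$ for $y>N$. Define
\[
Q_u(n)=q(n)+\E u(Y_n),\qquad \cT u(x)=\min_{|n|=x}Q_u(n)\quad(x\in W).
\]
\end{definition}

\section{Analysis}
\label{sec:analysis}
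We first state four properties of the window MDP, and then deduce a guarantee in the real environment.

\subsection{Window MDP properties}
This subsection concerns Case (c2). The pair $(x,j)$ denotes the allocation of $j$ pulls to arm 2 and $x-j$ pulls to arm 1. Set
\[
d=g_2-g_1,\qquad \theta=\frac{\rho}{\rho+\lambda},\qquad z=\Phi^{-1}(\theta),\qquad \beta=(\rho+\lambda)\varphi(z),
\]
\[
j^\#(x)=\frac{N-g_1x}{d},\qquad
s(x)^2=(x-j^\#(x))\sigma_1^2+j^\#(x)\sigma_2^2,\qquad
J(x)=j^\#(x)+\frac{z\,s(x)}{d}.
\]
The fluid choice $j^\#$ aims at $N$. The choice $J$ aims at $N+zs(x)$, which is below the capacity exactly when $\rho<\lambda$. The first two properties show that $J$ is correct to within a bounded number of pulls.

\begin{property}[Location of minimizers]
\label{pr:loc}
Let $u$ be $a$-Lipschitz with $a\leq a_0$, and let $x\in W$. Every minimizer in $\cT u(x)$ is a pair $(x,j)$ with $|j-J(x)|\leq C(1+a\sqrt N)$ and $\Pb(Y_{x,j}\geq N)\geq\theta/2$. Moreover, $\cT u$ is $C(h+a)$-Lipschitz.
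\end{property}

\begin{property}[Optimality equation]
\label{pr:opt}
The functions $\cT^i0-(\cT^i0)(N)$ converge geometrically to a $Ch$-Lipschitz function $w$. It satisfies $w(N)=0$ and $\cT w=w+\eta$, where $\eta=\beta s(N)+\cO(1)$.
\end{property}

The \emph{excess cost} of a pair is $A(x,j)=Q_w(x,j)-w(x)-\eta\geq0$.

A \emph{model} $\hat\nu$ consists of mean rewards in $[-B,B]$ and growth laws on $\{0,\dots,B\}$. Its error on arm $k$ is $|\hat r_k-r_k|+\|\hat p_k-p_k\|_1$. Hats denote quantities computed from the model, with the window MDP restricted to arms 1 and 2. In particular, $\hat j(x)$ is a minimizer of $\hat Q_{\hat w}(x,\cdot)$. Accurate two-arm models and shifted instances satisfy the conditions of Case (c2) with a smaller margin and a larger bound, and we choose constants that are valid for them too. Let
\[
\omega(\epsilon)=\min\{N\epsilon,\ \sqrt N\epsilon+N^{3/2}\epsilon^2\}.
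\]

\begin{property}[Model error]
\label{pr:err}
Suppose that $\hat\nu$ has error at most $\epsilon\leq\epsilon_0$ on arms 1 and 2. For $x\in W$,
\[
|\hat j(x)-J(x)|\leq C_1\max\{1,N\epsilon\},\qquad A(x,\hat j(x))\leq C\omega(\epsilon).
\]
The same holds for $\lfloor\hat J(x)\rfloor$, with $\omega(\epsilon)+h$ in place of $\omega(\epsilon)$. If $N\epsilon\leq1$, then also $\|\hat w-w\|_\infty\leq C\sqrt N\epsilon$.
\end{property}

The term $\sqrt N\epsilon$ comes from near ties between integer allocations. The last property shows that these are rare. Let $\Gamma(x)$ be the least positive value of $A(x,j)$ over $|j-J(x)|\leq C_1$, or $\infty$ if there is none. A subscript $b$ refers to the instance $\nu^b$.

\begin{property}[Near ties]
\label{pr:ties}
Let $\nu\in\cP^\circ$ and let $b$ be uniform on $[-\delta/2,\delta/2]$. Then $\Pb(\Gamma_b(x)\leq u)\leq C\sqrt N\,u$ for all $x\in W$ and $u>0$.
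\end{property}

\subsection{Near-optimality of the planned policy with model errors}

\begin{definition}[Planned policy]
\label{def:policy}
Given a model $\hat\nu$, solve \eqref{eq:lp} with its parameters and define $\hat\pi$ as follows.
\begin{enumerate}
\item If the program is infeasible or has nonpositive value, always play an arm maximizing $\hat r_k/(1-\hat g_k)$ among those with $\hat g_k<1$. This is the rule of \citet[Theorem~1]{Laroche2021}.
\item Otherwise, take a basic optimal solution. Label 2 the arm of larger growth in its support, and label 1 the other arm, if there is one. Set $L=\lceil2N/(1+\hat g_2)\rceil$. At a crowd $x<L$, play an arm maximizing $\hat g_k$. At a crowd $x\geq L$, play arm 2 if it is alone in the support, and play $(x,\hat j(x))$ otherwise.
\end{enumerate}
If an inaccurate model leaves a step undefined, the policy acts arbitrarily.
\end{definition}

For a discount $\gamma<1$, let $\hat\pi_\gamma$ be the variant in which $\rho$ is replaced by $\rho_\gamma=\gamma\rho-(1-\gamma)\lambda$ in $\ell$, $\theta$ and $\beta$, and in which $Q_u(n)=q(n)+\gamma\E u(Y_n)$.

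\begin{theorem}[Planning with an approximate model]
\label{th:plan}
Let $\nu\in\cP$, and let $\hat\nu$ have error at most $\epsilon\leq\epsilon_0$ on every arm.
\begin{enumerate}
\item[(i)] For all $x_0$, $T$ and $\gamma\in(0,1)$,
\[
V_T^*-V_T^{\hat\pi}\leq C\big(N+T\omega(\epsilon)+NT^2e^{-cx_0}\big),
\qquad
V_\gamma^*-V_\gamma^{\hat\pi}\leq C\Big(N+\frac{\omega(\epsilon)}{1-\gamma}+\frac{Ne^{-cx_0}}{(1-\gamma)^2}\Big).
\]
\item[(ii)] In Case (c2), if $x_0\geq L$ and $\rho_\gamma\geq\delta/2$, then
\[
V_\gamma^*-V_\gamma^{\hat\pi_\gamma}\leq C\Big(\frac{\omega(\epsilon)}{1-\gamma}+\frac{e^{-cN}}{(1-\gamma)^2}\Big).
\]
\end{enumerate}
If the policy uses $\lfloor\hat J\rfloor$ instead of $\hat j$, the bounds hold with $\omega(\epsilon)+N^{-1/2}$ in place of $\omega(\epsilon)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:ident} settles Case (a-b). In Case (c), it shows that the policy selects the right arms and an admissible $L$. Set $\eta=0$ in Case (c1), and let
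\[
t(x)=\Big\lfloor\frac{\ln(N/x)}{\ln g_\top}\Big\rfloor,\qquad t_0=t(x_0),\qquad M_T=\rho N(T\wedge t_0)+\eta T.
\]
Let $\tau$ be the first $t$ such that $X_t\geq L$, or such that $t\geq1$ and $Y_{t-1}<(1+\delta/2)X_{t-1}$. Let $\zeta=\inf\{t\geq\tau:X_t<L\}$ be the failure time. By \eqref{eq:identity}, $V_T^*-V_T^{\hat\pi}$ is at most $CN$ plus
\[
\underbrace{M_T-\min_\pi S_T^\pi}_{\textbf{(I)}}
+\underbrace{\E\sum_{t<\tau\wedge T}q(n_t)-\rho N(T\wedge t_0)}_{\textbf{(II)}}
+\underbrace{\E\sum_{\tau\leq t<\zeta\wedge T}q(n_t)-\eta T}_{\textbf{(III)}}
+\underbrace{\E\sum_{\zeta\leq t<T}q(n_t)}_{\textbf{(IV)}}.
\]

\textbf{(I)} is at most $CN+CTe^{-cN}$, by Lemma~\ref{lem:lower}.

\textbf{(II)} is at most $CN$, by Lemma~\ref{lem:growth}.

\textbf{(III)} In Case (c1), these batches have mean growth at least $g_2L\geq(1+c)N$. By Hoeffding's inequality, each costs at most $CNe^{-cN}$. In Case (c2), they use pairs $(X_t,j_t)$, and $q(n_t)=\eta+A(X_t,j_t)+w(X_t)-\E[w(X_{t+1})\mid n_t]$. Since $|w|\leq C\sqrt N$ and $\eta\geq0$, telescoping gives
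\begin{equation}
\textbf{(III)}\leq C\sqrt N+\E\sum_{\tau\leq t<\zeta\wedge T}A(X_t,j_t).
\label{eq:III}
\end{equation}
Property~\ref{pr:err} bounds the sum by $CT\omega(\epsilon)$.

\textbf{(IV)} is at most $CNT\,\Pb(\zeta<T)$. Lemma~\ref{lem:growth} gives $\Pb(\zeta=\tau)\leq Ce^{-cx_0}$. For $\tau\leq t<\zeta$, the mean growth is at least $N-C\sqrt N-CN\epsilon_0\geq(N+L)/2$, by Property~\ref{pr:err} in Case (c2). So each such batch leaves $W$ with probability at most $e^{-cN}$, and
\begin{equation}
\Pb(\zeta<T)\leq Ce^{-cx_0}+Te^{-cN}.
\label{eq:fail}
\end{equation}

This proves the first bound of (i). The second follows from $V_\gamma^\pi=(1-\gamma)\sum_{T\geq1}\gamma^{T-1}V_T^\pi$, because $\hat\pi$ does not depend on $T$.

For (ii), use the discounted definitions. The computation leading to \eqref{eq:identity} now gives
\[
V_\gamma^\pi=(\rho+\lambda)x_0+\frac{\rho_\gamma N}{1-\gamma}-\E\sum_{t\geq0}\gamma^tq(n_t).
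\]
The proofs of Properties~\ref{pr:loc}--\ref{pr:err} and of inequality \eqref{eq:sub} in the appendix apply with a factor $\gamma$ on the continuation term. Indeed, $\rho_\gamma\in[\delta/2,B]$ is a Lipschitz function of the means, and multiplying by $\gamma$ increases no norm, span or Lipschitz constant. By \eqref{eq:sub}, every policy has discounted cost at least $w(x_0)+(\eta-Ce^{-cN})/(1-\gamma)$. Under $\hat\pi_\gamma$, the quantity $Q_w(n_t)-w(X_t)-\eta$ is at most $C\omega(\epsilon)$ for $t<\zeta$ and at most $CN$ afterwards. Also $\Pb(\zeta\leq t)\leq te^{-cN}$. Summing with weights $\gamma^t$ proves (ii).

The last claim follows from the same arguments and the bounds for $\lfloor\hat J\rfloor$ in Property~\ref{pr:err}.
\end{proof}

In Case (c), the bound of \citet[Theorem~2]{Laroche2021} has order $N(1-\gamma)^{-2}(\sqrt{\ln x_0/x_0}+\epsilon)$. With exact parameters, fixed $\gamma$ and a full crowd, this is $\sqrt{N\ln N}$. Part (ii) gives $N^{-1/2}$ for the closed-form rule $\lfloor J\rfloor$. Our rules use more information than the means: $\hat J$ needs the variances, and $\hat j$ needs the growth laws. We claim no improvement for fixed $\gamma$ outside the scope of (ii).

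\section{Bandit algorithm}
\label{sec:bandit}
Extinction can already have probability $e^{-\cO(x_0/K)}$ after the first batch (Theorem~\ref{th:lower}). This is also the order of the probability that the first batch points to the wrong arms. The algorithm therefore selects its arms once, and afterwards learns only how to mix them. It needs none of $T$, $B$ and $\delta$.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1.} Input: $N$, $K$.
\begin{enumerate}
\item Split batch 0 as evenly as possible among the arms, and form the empirical model.
\item From this model, fix the case, the arms and $L$ as in Definition~\ref{def:policy}. Follow the planned policy from batch 1 on.
\item If two arms are mixed, group the subsequent batches with $X_t\geq L$ into epochs $i=0,1,\dots$ of $2^i$ batches each. At the start of epoch $i\geq1$, recompute $\hat j$ from the empirical model of the pulls made in epochs $0,\dots,i-1$.
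\end{enumerate}}}
\medskip

A \emph{sampling policy} chooses a distribution over arms in each batch, and draws the arm of each subject independently from it. It may know $\nu$. The fluid policy, executed by sampling as in \citet{Laroche2021}, is one.

\begin{theorem}[Regret of Algorithm 1]
\label{th:learn}
Let $\nu\in\cP$ and $x_0\geq C_0K\ln(KT)$, and let $\Alg$ be Algorithm 1.
\begin{enumerate}
\item[(i)] $\Reg_T(\Alg,\nu)\leq C(N\ln K+\sqrt T)$. The term $\sqrt T$ is needed only in Case (c2).
\item[(ii)] If $\nu\in\cP^\circ$, then $\SReg_T(\Alg,\nu)\leq C(N\ln K+\sqrt N\ln T)$.
\item[(iii)] Every sampling policy $\pi$ satisfies
\[
V_T^\pi-V_T^\Alg\leq
\begin{cases}
CN\ln K&\text{in Cases (a-b) and (c1)},\\
CN\ln K-c\sqrt N\,T&\text{in Case (c2)}.
\end{cases}
\]
\end{enumerate}
\end{theorem}

Part (iii) uses the benchmark of \citet[Theorem~3]{Laroche2021}, and replaces their term $\sqrt{NT\ln(NT)}$ by a negative one. Parts (i) and (ii) use the optimal policy, which in Case (c2) gains order $\sqrt N$ per batch over that benchmark. The rates reflect Property~\ref{pr:err}: after $t$ full batches the model error is about $(Nt)^{-1/2}$, so the excess cost is at most about $t^{-1/2}+\sqrt N/t$. The first of these terms is paid only near a tie.

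\section{Lower bounds}
\label{sec:lower}
The three families of Appendix~\ref{app:instances} show that each term in Theorem~\ref{th:learn}(i--ii) is needed.

\begin{theorem}[Lower bounds]
\label{th:lower}
Let $\Alg$ be any algorithm. It may know $N,K,T,x_0,B$ and $\delta$.
\begin{enumerate}
\item[(i)] If $x_0\geq C_0K\ln(KT)$ and $T\geq\log_2(KN)$, then
\[
\sup_{\nu\in\cP^\circ}\Reg_T(\Alg,\nu)\geq c(N\ln K+\sqrt T),
\qquad
\sup_{\nu\in\cP^\circ}\SReg_T(\Alg,\nu)\geq c(N\ln K+\sqrt N\ln T).
\]
\item[(ii)] If $C\ln N\leq T\leq e^{cN}$, then for every $x_0$ some $\nu\in\cP^\circ$ has $\Reg_T(\Alg,\nu)\geq cNT\,8^{-x_0/K}$. The fluid policy is optimal on this instance.
\end{enumerate}
\end{theorem}

For example, $x_0\leq\frac{K}{10}\log_8T$ forces a regret of at least $cNT^{9/10}$ in (ii), against either benchmark. For $T\geq K$, the condition on $x_0$ in Theorem~\ref{th:learn} therefore has the right order.

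\section{Conclusion}
\label{sec:conclusion}
On non-degenerate instances with a large enough initial crowd, we found the minimax regret against the optimal policy, up to constants that depend only on the bound $B$ and the margin $\delta$. The blind first batch costs $N\ln K$. Learning the target crowd costs $\sqrt N\ln T$. Near ties between integer allocations cost $\sqrt T$ in the worst case.

\paragraph{Perspectives:} We have not optimized the dependence on $\delta$, and adaptive exploration should improve it. Degenerate instances, such as those whose best sustainable arm has mean growth exactly 1, are not covered. We also do not know whether the smoothed bound needs aperiodicity.

\appendix
\section{Hard instances}
\label{app:instances}
The following instances all belong to $\cP^\circ$.
\begin{description}
\item[Family 1.] One good arm has reward 1 and growth 2. The others have reward $-1$ and growth 0. The good arm can be any of the $K$ arms.
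\item[Family 2.] Arm 1 has reward 2 and growth 0. Arm 2 has growth $1+\mathrm{Ber}(p)$ and an independent reward $\mathrm{Ber}(1-p)$, where $p\in[1/3,2/3]$. The others have reward $-2$ and growth 0. After a shift by $b$, we have $\rho=1+b$ and $\lambda=1$.
\item[Family 3.] As Family 1, except that the good arm has growth $2\,\mathrm{Ber}(3/4)$.
\end{description}

\section{Proofs}

\subsection{Normal approximation}
We use the inequality of \citet{Bikelis1966}. If $Y=\sum_iG_i$ has independent summands, mean $m$ and variance $s^2>0$, then for all real $y$ and an absolute constant $C$,
\[
\Big|\Pb(Y\leq y)-\Phi\Big(\frac{y-m}{s}\Big)\Big|\leq\frac{C\sum_i\E|G_i-\E G_i|^3}{(s+|y-m|)^3}.
\]
Functions on the integers are extended by linear interpolation where needed.

\begin{lemma}[Sums of growths]
\label{lem:normal}
Let $Y$ be a sum of at most $N+1$ independent variables in $\{0,\dots,B\}$, with mean $m$ and variance $s^2\geq cN$.
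\begin{enumerate}
\item[(a)] $\Pb(Y\geq N)=\Phi((m-N)/s)+\cO(h)$ and $\Pb(Y=y)\leq Ch(1+h|y-m|)^{-3}$. For every 1-Lipschitz $f$, $|\E f(Y)-\E f(m+s\xi)|\leq C$.
\item[(b)] Let $f=\ell+u$, where $u$ is $a$-Lipschitz. Obtain $Y'$ by replacing a summand $G$ of law $p$ by an independent $G'$ of law $p'$ on $\{0,\dots,B\}$. Then
\[
\E f(Y')-\E f(Y)=(\E G'-\E G)(\rho+\lambda)\big(\Pb(Y\geq N)-\theta\big)+\cO\big((h+a)\|p'-p\|_1\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The third moments sum to at most $Bs^2$. So the two distribution functions differ at $y$ by at most $Ch(1+h|y-m|)^{-3}$. Taking left limits gives the first two claims of (a), and integrating over $y$ gives the third.

For (b), write $Y=Y_-+G$. We have $\ell(y+1)-\ell(y)=(\rho+\lambda)(\one\{y\geq N\}-\theta)$. For $0\leq l\leq B$, part (a) gives $|\Pb(Y_-+l\geq N)-\Pb(Y\geq N)|\leq\Pb(|Y-N|\leq B)\leq Ch$. Hence, for $0\leq i\leq B$,
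\[
\E f(Y_-+i)-\E f(Y_-)=i(\rho+\lambda)\big(\Pb(Y\geq N)-\theta\big)+\cO(h+a).
\]
Multiply by $p'(i)-p(i)$ and sum over $i$.
\end{proof}

Taking $G=0$ or $G'=0$ in (b) covers adding or removing a pull.

We record some consequences in Case (c2). For $x\in W$, admissibility gives $j^\#(x)\geq cN$ and $x-j^\#(x)\geq cN$. So $s(x)$ has order $\sqrt N$. Since $s(x)^2$ is affine with bounded slope, $s(\cdot)$ is $Ch$-Lipschitz.

If $|j-J(x)|=\cO(\sqrt N)$, then $Y_{x,j}$ has mean $N+zs(x)+d(j-J(x))$ and standard deviation $s(x)+\cO(1)$. Thus
\begin{equation}
\Pb(Y_{x,j}\geq N)=\Phi\Big(z+\frac{d(j-J(x))}{s(x)}\Big)+\cO(h).
\label{eq:prob}
\end{equation}
Call a pair \emph{central} if $|j-J(x)|=\cO(1)$. Let $\Lambda(y)=1+h(N-y)^+$ and $Z=N+s(N)(z+\xi)$. For a central pair, Lemma~\ref{lem:normal}(a) and the bound $|s(x)-s(N)|\leq Ch(N-x)$ give
\begin{gather}
|\E f(Y_{x,j})-\E f(Z)|\leq C\Lambda(x)\quad\text{for every 1-Lipschitz }f,\label{eq:wass}\\
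\E\Lambda(Y_{x,j})^2\leq C,\qquad
\Pb(Y_{x,j}\wedge N=y)\leq\mu(y):=\one\{y=N\}+Ch\Lambda(y)^{-3}.\label{eq:env}
\end{gather}
Note that $\sum_{y\leq N}\mu(y)\leq C$.

\subsection{The window MDP}

\begin{proof}[Proof of Property~\ref{pr:loc}]
We may assume $u(N)=0$. For $a_0\leq\min\{\rho,\lambda\}/2$, the function $f=\ell+u$ satisfies $c|y-N|\leq f(y)\leq C|y-N|$. The pair $(x,\lfloor j^\#(x)\rfloor)$ has $Q_u\leq C\sqrt N$. By Jensen's inequality, a minimizer $n$ therefore satisfies
\[
\delta\sum_{k>2}n_k+c\,|\E Y_n-N|\leq C\sqrt N.
\]
It follows that $n_2=j^\#(x)+\cO(\sqrt N)$ and $n_1=x-j^\#(x)+\cO(\sqrt N)$. Both are at least $cN$, so Lemma~\ref{lem:normal} applies to $Y_n$.

Moving one pull from arm 1 to arm 2, or from arm 2 to arm 1, cannot decrease $Q_u$. Lemma~\ref{lem:normal}(b) then gives
\begin{equation}
|\Pb(Y_n\geq N)-\theta|\leq C(h+a).
\label{eq:foc}
\end{equation}
For small $a_0$ and large $N_0$, this implies $\Pb(Y_n\geq N)\geq\theta/2$.

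By \eqref{eq:foc} and Lemma~\ref{lem:normal}(b), replacing, adding or removing any one pull changes $\E f(Y_n)$ by at most $C(h+a)$. If $n_k>0$ for some $k>2$, moving that pull to arm 1 would save at least $\delta-C(h+a)>0$. So $n$ is a pair $(x,j)$. The argument of $\Phi$ in \eqref{eq:prob} is bounded, and comparing \eqref{eq:prob} with \eqref{eq:foc} gives $h|j-J(x)|\leq C(h+a)$. Finally, adding or removing a pull of arm 1 shows that $\cT u(x\pm1)\leq\cT u(x)+C(h+a)$ whenever $x\pm1\in W$.
\end{proof}

We next derive a span contraction by the standard argument \citep{Puterman1994}. Let $u$ and $v$ be $a_0$-Lipschitz, and let $Y_x^u$ and $Y_x^v$ be the total growths under their minimizers at $x$. Then
\begin{equation}
\E(u-v)(Y_x^u)\leq\cT u(x)-\cT v(x)\leq\E(u-v)(Y_x^v).
\label{eq:sandwich}
\end{equation}
Both expectations give weight at least $\theta/2$ to $(u-v)(N)$. Hence
\begin{equation}
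\spn(\cT u-\cT v)\leq(1-\theta/2)\spn(u-v).
\label{eq:contract}
\end{equation}

\begin{proof}[Proof of Property~\ref{pr:opt}]
Let $w_i=\cT^i0$ and $e_i=w_{i+1}-w_i$. By Property~\ref{pr:loc}, the functions $w_0,w_1,w_2$ are $Ch$-Lipschitz and their minimizers are central.

Apply \eqref{eq:sandwich} to $(w_1,w_0)$ and use \eqref{eq:wass}. This gives $e_1(x)=\E w_1(Z)+\cO(h\Lambda(x))$. Now apply \eqref{eq:sandwich} to $(w_2,w_1)$ and use \eqref{eq:env}. This gives $e_2(x)=\E w_1(Z)+\cO(h)$, so $\spn(e_2)\leq Ch$.

Suppose that $w_0,\dots,w_i$ are $a_0$-Lipschitz, where $i\geq2$. By \eqref{eq:contract}, $\spn(e_l)\leq(1-\theta/2)^{l-2}\spn(e_2)$ for $2\leq l\leq i$. So the Lipschitz constant of $w_{i+1}$ exceeds that of $w_2$ by at most $2\spn(e_2)/\theta$. It is thus at most $Ch\leq a_0$, with $C$ independent of $i$. By induction these bounds hold for all $i$. They give the geometric convergence, the Lipschitz bound on $w$, and $\spn(\cT w-w)=0$.

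The minimizers for $w$ are central. So \eqref{eq:wass} gives $\eta=\cT w(N)=\E\ell(Z)+\cO(1)$, where we used $|w(y)|\leq Ch|y-N|$. Finally,
\begin{equation}
\E\ell(N+s(t+\xi))=s\big[(\rho+\lambda)(t\Phi(t)+\varphi(t))-\rho t\big]\geq\beta s
\label{eq:gauss}
\end{equation}
for all $s>0$ and real $t$, with equality at $t=z$.
\end{proof}

\begin{proof}[Proof of Property~\ref{pr:err}]
The quantities $\rho$, $\lambda$, $z$, $j^\#(x)/N$ and $s(x)/\sqrt N$ change by $\cO(\epsilon)$ under the model. So $|\hat J-J|\leq CN\epsilon$. Properties~\ref{pr:loc} and~\ref{pr:opt}, applied to the model, give $|\hat j-\hat J|\leq C$. This proves the location bounds.

Since $\ell+w$ is $C$-Lipschitz, $|Q_w(x,j+1)-Q_w(x,j)|\leq C$ for all $j$. For $|j-J(x)|\leq\sqrt N$, Lemma~\ref{lem:normal}(b) and \eqref{eq:prob} also bound this increment by $Ch(1+|j-J(x)|)$. Summing from a minimizer, which is central, we get for all $j$
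\[
A(x,j)\leq C\min\{D,hD^2\},\qquad D=1+|j-J(x)|.
\]
This proves the claim for $\lfloor\hat J\rfloor$, and the claim for $\hat j$ when $N\epsilon>1$.

Suppose now that $N\epsilon\leq1$. The minimizers of $Q_w$, $Q_{\hat w}$ and $\hat Q_{\hat w}$ are then all central. We claim that on central pairs,
\begin{equation}
|\hat Q_{\hat w}(x,j)-Q_{\hat w}(x,j)|\leq C\sqrt N\epsilon.
\label{eq:hybrid}
\end{equation}
First, $|\hat\ell(y)-\ell(y)|\leq C\epsilon|y-N|$. So replacing $\hat\ell$ by $\ell$ changes $\hat Q_{\hat w}(x,j)$ by $\cO(\sqrt N\epsilon)$. Next, replace the $x$ estimated growth laws by the true ones, one at a time. Each intermediate sum $Y$ has mean and variance within $\cO(N\epsilon)=\cO(1)$ of those of $Y_{x,j}$. Hence $\Pb(Y\geq N)=\theta+\cO(h)$, by Lemma~\ref{lem:normal}(a). By Lemma~\ref{lem:normal}(b), each replacement changes $\E(\ell+\hat w)(Y)$ by $\cO(h\epsilon)$. There are at most $N$ replacements, which proves \eqref{eq:hybrid}.

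It follows that $\|\hat\cT\hat w-\cT\hat w\|_\infty\leq C\sqrt N\epsilon$. The two optimality equations and \eqref{eq:contract} give
\[
\spn(\hat w-w)=\spn(\hat\cT\hat w-\cT w)\leq C\sqrt N\epsilon+(1-\theta/2)\spn(\hat w-w).
\]
Both functions vanish at $N$, so $\|\hat w-w\|_\infty\leq C\sqrt N\epsilon$. Thus $|\hat Q_{\hat w}-Q_w|\leq C\sqrt N\epsilon$ on central pairs. Comparing their minimizers gives $A(x,\hat j(x))\leq C\sqrt N\epsilon\leq C\omega(\epsilon)$.
\end{proof}

\begin{proof}[Proof of Property~\ref{pr:ties}]
The shift adds $b$ to $\rho$. It leaves $\lambda$, $\Delta$ and the growth laws unchanged, so $\partial_b\ell(y)=(N-y)^+$. By Property~\ref{pr:err}, $w_b$ is Lipschitz in $b$, and hence so is $\eta_b$. We work at an interior $b$ where both are differentiable, and denote derivatives by dots.

\textbf{(I)} We show that $|\dot w|\leq C\Lambda$. For each $y\in W$, fix a minimizer at $b$, with total growth $Y_y$. Put $Pu(y)=\E u(Y_y)$ and $\chi(y)=\E(N-Y_y)^+-\E(N-Z)^+$. As a function of the shift, the excess cost of this fixed allocation is nonnegative and vanishes at $b$. Its derivative at $b$ is therefore zero, which gives
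\[
\dot w=\chi+P\dot w+\text{constant}.
\]
By \eqref{eq:wass} and \eqref{eq:env}, $|\chi|\leq C\Lambda$ and $|P\chi|\leq C$. The function $v=\dot w-\chi$ satisfies $v=P\chi+Pv+\text{constant}$, so $\spn(v)\leq C+(1-\theta/2)\spn(v)$. Since $\dot w(N)=0$, the claim follows.

\textbf{(II)} Fix $x\in W$ and integers $j<j'$. Let $I_{j,j'}$ be the set of shifts for which both are within $C_1$ of $J_b(x)$. It is an interval, because $J_b(x)$ is continuous and increasing in $b$. Let $F(b)=A_b(x,j')-A_b(x,j)$, $Y=Y_{x,j}$ and $Y'=Y_{x,j'}$. The function $F$ is Lipschitz, and almost everywhere on $I_{j,j'}$,
\[
F'(b)=\big[\E(N-Y')^+-\E(N-Y)^+\big]+\big[\E\dot w(Y')-\E\dot w(Y)\big].
\]
The computation of Lemma~\ref{lem:normal}(b), applied to $(N-y)^+$, and \eqref{eq:prob} show that the first bracket equals $-(j'-j)d(1-\theta)+\cO(h)$.

For the second bracket, note that $Y$ and $Y'$ share at least $cN$ pulls of the arm in the aperiodicity condition. Each such pull can be generated by drawing, with probability $2\delta$, uniformly from $\{i,i+1\}$. Condition on the number $M$ of these draws and on all other growths. Then $Y$ and $Y'$ are translates of $\mathrm{Bin}(M,1/2)$ by amounts that differ by $\cO(1)$. A unit translation of this unimodal law has total variation distance equal to its largest atom, which is at most $C/\sqrt{M+1}$. Averaging over $M$, we can couple $Y$ and $Y'$ so that $\Pb(Y\neq Y')\leq Ch$. By Cauchy--Schwarz, (I) and \eqref{eq:env}, the second bracket is $\cO(\sqrt h)$. Hence $F'\leq-c$ almost everywhere on $I_{j,j'}$.

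\textbf{(III)} If $\Gamma_b(x)\leq u$, compare the allocation attaining $\Gamma_b(x)$ with a minimizer. This yields $j<j'$ with $b\in I_{j,j'}$ and $|F(b)|\leq u$. By (II), each choice of $(j,j')$ accounts for a set of shifts of measure at most $Cu$. As $b$ varies, $J_b(x)$ ranges over an interval of length $\cO(\sqrt N)$. So only $\cO(\sqrt N)$ of the sets $I_{j,j'}$ are nonempty.
\end{proof}

\subsection{The real environment}

\begin{lemma}[Identification]
\label{lem:ident}
Let $\hat\nu$ have error at most $\epsilon_0$ on every arm. In Case (a-b), $V_T^*\leq Cx_0$ and $V_T^{\hat\pi}\geq-Cx_0$. In Case (c), Definition~\ref{def:policy} selects the correct support, an arm of growth $g_\top$, and an admissible $L$.
\end{lemma}
\begin{proof}
In Case (a-b), the expected reward of batch $t$ under any policy is at most $\lambda\E(X_t-Y_t)\leq\lambda\E(X_t-X_{t+1})$. So $V_T^*\leq\lambda x_0$. The model satisfies $\hat r_k+\lambda(\hat g_k-1)\leq-\delta/2$ for all $k$, so its program is infeasible or has negative value. Some arm has $\hat g\leq1-\delta/2$, so the selected arm $k$ satisfies
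\[
-\frac{2B}{\delta}(1-\hat g_k)\leq\hat r_k\leq-\frac\delta2+\lambda(1-\hat g_k).
\]
Thus $1-\hat g_k\geq c$, and $1-g_k\geq c/2$ for small $\epsilon_0$. The expected total number of pulls is then at most $Cx_0$.

In Case (c1), arm 2 has the strictly largest estimated reward, with $\hat r_2>0$ and $\hat g_2>1$. In Case (c2), we have $\hat g_1<1<\hat g_2$ and $\hat\rho,\hat\lambda>0$, and the other arms lie strictly below the estimated line. In both cases the program has positive value and a unique solution, with the correct support. The growth margin ensures that a maximizer of $\hat g_k$ has growth $g_\top$. Finally, $|\hat g_2-g_2|\leq\delta/2$ gives
\[
N-L\geq N\frac{\hat g_2-1}{\hat g_2+1}-1\geq cN,
\qquad
g_2L-N\geq N\frac{2g_2-1-\hat g_2}{1+\hat g_2}\geq cN.\qedhere
\]
\end{proof}

\begin{lemma}[Cost of any policy]
\label{lem:lower}
In Case (c), every policy satisfies
\begin{equation}
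\E\sum_{t<T\wedge t_0}q(n_t)\geq\rho N(T\wedge t_0)-CN
\label{eq:early}
\end{equation}
and $S_T^\pi\geq M_T-CN-CTe^{-cN}$.
\end{lemma}
\begin{proof}
We have $\E q(n_t)\geq\rho(N-\E Y_t)\geq\rho(N-x_0g_\top^{t+1})$ and $\sum_{t<t_0}x_0g_\top^{t+1}\leq CN$. This proves \eqref{eq:early}, and the whole lemma in Case (c1).

In Case (c2), define $v=w$ on $W$ and $v=-\eta$ below $L$. We claim that for every $x\leq N$ and every $n$ with $|n|=x$,
\begin{equation}
q(n)+\E v(Y_n\wedge N)\geq v(x)+\eta-Ce^{-cN}.
\label{eq:sub}
\end{equation}
Since $w$ is $Ch$-Lipschitz and $\rho(N-L)\geq\eta$, we have $\ell(y)+v(y\wedge N)\geq0$ for all $y$. This proves \eqref{eq:sub} for $x<L$.

For $x\in W$, the left side is at least $Q_w(n)-C\sqrt N\,\Pb(Y_n<L)$. If $\E Y_n\geq(N+L)/2$, the probability is at most $e^{-cN}$, and we use $Q_w(n)\geq w(x)+\eta$. Otherwise $Q_w(n)\geq c|\E Y_n-N|\geq cN$, which exceeds $w(x)+\eta+C\sqrt N$. This proves \eqref{eq:sub}.

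Sum \eqref{eq:sub} over $t_0\leq t<T$, add \eqref{eq:early}, and use $|v|\leq C\sqrt N$ and $\eta t_0\leq CN$.
\end{proof}

\begin{lemma}[Growth phase]
\label{lem:growth}
In Case (c), start from a crowd $x\geq1$ and play an arm of growth $g_\top$ until the time $\tau$ defined in the proof of Theorem~\ref{th:plan}. Then
\[
\Pb(X_\tau<L)\leq Ce^{-cx},\qquad
\E\sum_{t<\tau\wedge T}q(n_t)\leq\rho N(T\wedge t(x))+CN.
\]
\end{lemma}
\begin{proof}
Before $\tau$, the crowd is below $L$ and grows by a factor of at least $1+\delta/2$ per batch. So $\tau$ is bounded, and on every path
\[
\sum_{t<\tau}X_t\leq CN,\qquad\sum_{t<\tau}X_t^{-1/2}\leq C,\qquad\sum_{t<\tau}e^{-cX_t}\leq Ce^{-cx}.
\]
Given the past, the event $Y_t<(1+\delta/2)X_t$ has probability at most $e^{-cX_t}$. This proves the first claim.

Let $D_t=\ln\max\{Y_t/X_t,1\}$. The map $y\mapsto\ln\max\{y,1\}$ is 1-Lipschitz, so $D_t$ has conditional mean at least $\ln g_\top-BX_t^{-1/2}$. Also $\sum_{t<\tau}D_t\leq\ln(BN/x)$. Taking expectations gives $\E\tau\leq t(x)+C$. The second claim follows from $q(n_t)\leq\rho N+CX_t$.
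\end{proof}

\begin{lemma}[Cost of sampling policies]
\label{lem:sampling}
In Case (c2), every sampling policy satisfies $S_T^\pi\geq M_T+c\sqrt N\,T-CN$.
\end{lemma}
\begin{proof}
Write $s(N)^2=vN$ and $\eta'=\beta\sqrt{(v+\delta^2/2)N}$, so that $\eta'\geq\eta+c\sqrt N$. We claim that a batch with crowd $x\geq N-N^{3/4}$ has conditional expected cost at least $\eta'$.

Suppose not, and let $a$ be its distribution over arms. Then $x\sum_{k>2}a_k$ and $|x\,a\cdot g-N|$ are $\cO(\sqrt N)$. So $a$ is within $\cO(N^{-1/4})$, in $\ell_1$, of the mixture of arms 1 and 2 with mean growth 1. One pull from that mixture has variance $v+(1-g_1)(g_2-1)\geq v+\delta^2$. The total growth is therefore a sum of independent variables with variance at least $N(v+\delta^2-\cO(N^{-1/4}))$. By Lemma~\ref{lem:normal}(a) and \eqref{eq:gauss}, the cost is at least $\eta'$, a contradiction.

Let $\bar q_t=\E q(n_t)$. Markov's inequality gives $\Pb(X_t<N-N^{3/4})\leq\bar q_{t-1}/(\rho N^{3/4})$. Hence $\bar q_t+CN^{-1/4}\bar q_{t-1}\geq\eta'$ for $t\geq1$. Summing over $t_0<t<T$ gives
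\[
\sum_{t_0\leq t<T}\bar q_t\geq\frac{\eta'(T-t_0-1)^+}{1+CN^{-1/4}}\geq(\eta+c\sqrt N)(T-t_0-1).
\]
Add \eqref{eq:early} and use $t_0\leq C\ln N$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:learn}}
By Hoeffding's inequality, the model from batch 0 has error at most $\epsilon_0$ on all arms, except with probability $CKe^{-cx_0/K}\leq C/T$. The exceptional event contributes at most $CN$ to the regret. We condition on an accurate outcome of batch 0. Lemma~\ref{lem:ident} then gives regret $\cO(N)$ in Case (a-b).

In Case (c), we have $\hat g_2>1$, so $X_1\geq\lfloor x_0/K\rfloor$ and $t(X_1)\leq t_0+C\ln K$. We use the decomposition in the proof of Theorem~\ref{th:plan}, with two changes. The growth phase starts at batch 1, and $\zeta$ also occurs when an epoch adopts a model with error above $\epsilon_0$. Term (I) is at most $CN$. Batch 0 costs at most $CN$, so Lemma~\ref{lem:growth} bounds term (II) by $CN\ln K$.

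In Case (c2), let $\varepsilon_i$ be the error on arms 1 and 2 of the model computed for epoch $i\geq1$. Set $\varepsilon_i=0$ if a failure occurred before that epoch. By Property~\ref{pr:err}, each batch in $[\tau,\zeta)$ gives at least $cN$ pulls to each of the two arms. So this model uses at least $cN2^i$ samples of each.

To handle the random sample sizes, recall that the running means $\bar U_l$ of i.i.d.\ variables in $[0,1]$ satisfy
\[
\Pb\big(\exists l\geq m:|\bar U_l-\E U_1|\geq u\big)\leq2e^{-2mu^2}.
\]
This is the maximal inequality for the supermartingales $\exp(\pm4ul(\bar U_l-\E U_1)-2u^2l)$. Apply it to the rescaled rewards and to the indicator of each growth value. We get
\begin{equation}
\Pb(\varepsilon_i\geq u)\leq Ce^{-cN2^iu^2}.
\label{eq:tail}
\end{equation}
Inaccurate epochs thus add at most $Ce^{-cN}$ to the failure probability. As in \eqref{eq:fail}, both Cases (c1) and (c2) have $\Pb(\zeta<T)\leq Ce^{-cx_0/K}+CTe^{-cN}\leq C/T$. So term (IV) is at most $CN$.

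In Case (c1), term (III) is at most $CNTe^{-cN}\leq CN$. A shift preserves the case, so all claims are proved outside Case (c2). In Case (c2), \eqref{eq:III} leaves us to bound
\[
\Sigma=\E\sum_{\tau\leq t<\zeta\wedge T}A(X_t,j_t).
\]
Epoch 0 contributes at most $CN$, and only epochs $i\leq\log_2T$ occur.

\textbf{(i)} By \eqref{eq:tail}, $\E\omega(\varepsilon_i)\leq C(2^{-i/2}+\sqrt N2^{-i})$. Property~\ref{pr:err} then gives
\[
\Sigma\leq CN+C\sum_{1\leq i\leq\log_2T}(2^{i/2}+\sqrt N)\leq C(N+\sqrt T+\sqrt N\ln T)\leq C(N+\sqrt T).
\]
The last step uses $\sqrt N\ln T\leq N+\ln^2T$.

\textbf{(ii)} If $N\varepsilon_i>1$, the excess costs in epoch $i$ are at most $CN^{3/2}\varepsilon_i^2$. By \eqref{eq:tail}, these epochs contribute at most $C\sqrt N\ln T$ in total.

If $N\varepsilon_i\leq1$, then $|\hat j-J|\leq C_1$ and the excess costs are at most $H_i=C\sqrt N\varepsilon_i$. By the definition of $\Gamma$,
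\[
A(x,\hat j(x))\leq H_i\one\{H_i\geq\Gamma(x)\}.
\]
The first batch of such an epoch contributes at most $C$. Each later batch follows a central allocation. By \eqref{eq:env}, its crowd equals $x$ with probability at most $\mu(x)$, conditionally on the history before that allocation. This history determines $H_i$. By Cauchy--Schwarz and \eqref{eq:tail},
\[
\sum_{1\leq i\leq\log_2T}2^i\,\E\big[H_i\one\{H_i\geq\Gamma(x)\}\big]
\leq C\sum_{1\leq i\leq\log_2T}2^{i/2}e^{-c2^i\Gamma(x)^2}
\leq C\min\Big\{\sqrt T,\frac1{\Gamma(x)}\Big\}.
\]
Therefore
\[
\Sigma\leq C(N+\sqrt N\ln T)+C\sum_{x\in W}\mu(x)\min\{\sqrt T,1/\Gamma(x)\}.
\]
This bound depends on batch 0 only through $L$. On the accurate event, $L$ is a function of the growths observed on arm 2, whose law does not depend on the shift. We may therefore average over $b$ with an admissible $L$ held fixed. By Property~\ref{pr:ties},
\[
\E_b\min\{\sqrt T,1/\Gamma_b(x)\}\leq1+\int_1^{\sqrt T}\frac{C\sqrt N}{y}\,dy\leq1+C\sqrt N\ln T.
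\]
Since $\sum_x\mu(x)\leq C$, this proves (ii).

\textbf{(iii)} Our bounds on (II)--(IV) show that $S_T^\Alg\leq M_T+C(N\ln K+\sqrt T)$. By Lemma~\ref{lem:sampling} and \eqref{eq:identity},
\[
V_T^\pi-V_T^\Alg\leq CN\ln K+C\sqrt T-c\sqrt N\,T.
\]
For $N\geq N_0$, the middle term is absorbed by half of the last one. \qed

\subsection{Proof of Theorem~\ref{th:lower}}
\textbf{(I) The first batch.} Consider Family 1 with any shift $|b|\leq\delta/2$. The law of $n_0$ does not depend on the instance. So some arm receives at most $x_0/K$ pulls in expectation, and we make it the good arm.

Let $m=\lfloor\log_2K\rfloor$ and $u_t=\min\{N,2^tx_0\}$ for $t\in\mathbb Z$. The algorithm makes at most $u_{t-m}$ good pulls in batch $t$, in expectation, and its other pulls have negative reward. Always playing the good arm earns $(1+b)u_t$. Since $T\geq\log_2(KN)$,
\begin{equation}
\Reg_T(\Alg,\nu^b)\geq(1+b)\Big(\sum_{t=T-m}^{T-1}u_t-\sum_{t=-m}^{-1}u_t\Big)\geq(1+b)\frac{mN}{2}\geq cN\ln K.
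\label{eq:first}
\end{equation}

\textbf{(II) Reduction to testing.} Consider Family 2 with a fixed shift $b$. Let $Y^j=j+\mathrm{Bin}(j,p)$ and $F_p(j)=\E\ell(Y^j)$. Every allocation has $q(n)\geq F_p(n_2)$, with equality for pairs. By Property~\ref{pr:loc} at $x=N$ with $u=0$, the minimizers of $F_p$ on $\{0,\dots,N\}$ equal $N/g_2+\cO(\sqrt N)$, which is below $L$. So $\cT0$ is constant, $w=0$ and $\eta=\min F_p$.

Let $a_t(p)=\E F_p(n_{t,2})-\eta\geq0$ under $\Alg$. By \eqref{eq:early}, $S_T^\Alg\geq M_T+\sum_{t_0\leq t<T}a_t(p)-CN$. The policy planned with the true model has cost at most $M_T+CN$, by terms (II)--(IV) in the proof of Theorem~\ref{th:plan} and the condition on $x_0$. Thus \eqref{eq:identity} gives
\begin{equation}
\Reg_T(\Alg,\nu^b)\geq\sum_{t_0\leq t<T}a_t(p)-CN.
\label{eq:reduce}
\end{equation}

A direct computation gives
\[
F_p(j+1)-F_p(j)=(2+b)(1+p)(H_j(p)-\theta),\qquad
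H_j(p)=\frac{\Pb(Y^j\geq N)+p\,\Pb(Y^j\geq N-1)}{1+p}.
\]
Since $H_j$ is nondecreasing in $j$, $F_p$ is convex. Fix an integer $j\in[0.62N,0.72N]$. By Chebyshev's inequality and continuity, $H_j(p_j)=\theta$ for some $p_j=N/j-1+\cO(h)$. In particular, $p_j\pm h\in[1/3,2/3]$.

We have $\partial_p\Pb(\mathrm{Bin}(j,p)\geq l)=j\,\Pb(\mathrm{Bin}(j-1,p)=l-1)$. By Stirling's formula, this is at least $c\sqrt N$ when $l=jp+\cO(\sqrt N)$. Increasing $p$ also moves weight to the larger of the two probabilities in $H_j$. Hence $H_j'\geq c\sqrt N$ on $[p_j-h,p_j+h]$.

Let $0<e\leq h$. By convexity, every choice $n_{t,2}>j$ has excess at least $c\sqrt Ne$ under $p_j+e$. Likewise, every choice $n_{t,2}\leq j$ has excess at least $c\sqrt Ne$ under $p_j-e$. At most $Nt$ pulls precede batch $t$, so by the chain rule the two laws of the history have Kullback--Leibler divergence at most $CNte^2$. The Bretagnolle--Huber inequality $P(E)+P'(E^c)\geq\frac12\exp(-\mathrm{KL}(P,P'))$ \citep[Theorem~14.2]{Lattimore2020} now gives
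\begin{equation}
a_t(p_j+e)+a_t(p_j-e)\geq c\sqrt N\,e\qquad\text{if }0<e\leq h\text{ and }Nte^2\leq1.
\label{eq:test}
\end{equation}

\textbf{(III) Worst-case regret.} Take $b=0$ and $e=(NT)^{-1/2}$. By \eqref{eq:reduce}, \eqref{eq:test} and $t_0\leq C\ln N$, one of the two instances has regret at least $c\sqrt T-CN$. The supremum of the regret is at least any convex combination of this bound and \eqref{eq:first}. A small constant weight on this bound proves the first claim of (i).

\textbf{(IV) Smoothed regret.} Fix $b$, and write $J_p$ for $J(N)$ at parameter $p$. Since $j$ minimizes $F_{p_j}$, Property~\ref{pr:loc} gives $|j-J_{p_j}|\leq C$. Also $|J_p-J_{p'}|\leq CN|p-p'|$. So any given $p$ is within $1/N$ of $p_j$ for at most $C$ values of $j$.

For $t\geq N$, set $e_t=(Nt)^{-1/2}\leq1/N$. There are at least $cN$ values of $j$, so \eqref{eq:test} gives
\[
\int_{1/3}^{2/3}a_t(p)\,dp\geq c\sum_j\int_0^{e_t}\sqrt N\,e\,de\geq\frac{c\sqrt N}{t}.
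\]
Sum over $N\leq t<T$ and use \eqref{eq:reduce}, with $t_0\leq N$ and $\sqrt N\ln N\leq N$. For every $b$, the regret averaged over $p$ is at least $c\sqrt N\ln T-CN$. By Fubini's theorem, some $p$ has smoothed regret at least this large. Combining with \eqref{eq:first} as in (III) proves the second claim of (i).

\textbf{(V) Extinction.} Consider Family 3. Let $U_T(x)$ be the value of always playing the good arm from crowd $x$, which is the fluid policy. The function $U_T$ is nondecreasing, and the good arm dominates in both reward and growth. By backward induction, this policy is optimal.

Choose the good arm as in (I), and let $n$ be the number of its pulls in batch 0. By Markov's inequality, $n<3x_0/(2K)$ with probability at least $1/3$. In that event $n+1\leq x_0$. Let $Z_n$ be the total growth of $n$ good pulls. Given such an $n$, the regret is at least
\[
\E\big[U_{T-1}(Z_{n+1}\wedge N)-U_{T-1}(Z_n\wedge N)\big]\geq\tfrac34\,4^{-n}\,U_{T-1}(2)\geq\tfrac34\,8^{-x_0/K}\,U_{T-1}(2).
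\]
For other values of $n$, the conditional regret is nonnegative.

It remains to bound $U_{T-1}(2)$. With probability at least $\prod_{x\geq2}\Pb(Z_x\geq5x/4)$, the crowd grows by a factor of at least $5/4$ per batch until it is capped. This product is a positive constant by Hoeffding's inequality. The crowd then reaches $N$ within $\cO(\ln N)$ batches. Each later batch leaves $N$ with probability at most $e^{-N/8}$. For $C\ln N\leq T\leq e^{cN}$ with suitable constants, it follows that $U_{T-1}(2)\geq cNT$. This proves (ii). \qed

\end{document}
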